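\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Price of Patterning in Singular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
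We study how many of $n$ data points must be changed to move the Bayesian posterior onto a set of exact solutions that it would otherwise ignore. For realizable singular models on a finite data space we prove that at least order $\sqrt{n\log n}$ changes are needed. We locate the threshold at this scale using a directional refinement of the learning coefficient, and construct an estimator of the changes to be made. We also compute the largest posterior mass that $o(n)$ changes can produce. For all but countably many smaller masses the number of changes needed has a limiting exponent, and this may be any real number between $1/2$ and $1$.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Patterning} \cite{WM,WDM} is the attempt to choose the internal structure of a model by adjusting its training data. The basic test case is a choice between two algorithms that both fit the data distribution exactly. By singular learning theory the posterior prefers the one with the smaller learning coefficient, and one would like to make it prefer the other. The existing method is to estimate \emph{susceptibilities}, the derivatives of posterior expectations with respect to the data, and to invert the resulting linear map. Elliott and Murfet \cite{EM} prove that the susceptibility estimators and their ridge-regularized inverses are consistent. This leaves open whether the desired change is possible at all, how much of the data has to be altered, and whether the derivative points towards a solution.

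We address these three questions for realizable models on a finite data space $X$, such as a space of token sequences of bounded length. Let $p_w$, $w\in W$, be a subanalytic model with prior $\varphi$ and true distribution $q$ (Assumption \ref{standing}). Fix a subanalytic target $U\subset W$ with complement $V$. Given $n$ independent samples from $q$ and $\alpha\in(0,1)$, the \emph{price} $k_n(\alpha)$ is the least number of insertions and deletions of data points after which the posterior gives $U$ mass at least $\alpha$.

The answer is expressed through the map $\ell(w)=\log(p_w/q)\in\RR^X$. Write $\|\cdot\|$ for the norm of $L^2(q)$, and put $|u|=\sum_x|u_x|$ and $\ip uv=\sum_xu_xv_x$. For $A\subset W$ and $v\in\RR^X$, the \emph{directional learning coefficient} $\lambda_A(v)$ is the exponent for which
\[\varphi\{w\in A:\|\ell(w)-\eps v\|<\eps\eta\}=\eps^{2\lambda_A(v)+o(1)}\qquad(\eps\to0)\]
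for all small $\eta>0$. Its value at $v=0$ is the usual learning coefficient $\lambda(A)$. Set
\begin{equation}\label{eq:G}
G_A(u)=\max_{v\in\RR^X}\Big[\ip uv-\tfrac12\|v\|^2-\lambda_A(v)\Big],
\end{equation}
and define three constants, with the convention $\inf\emptyset=\infty$:
\begin{gather*}
c^-=\inf\{|u|:G_U(u)\ge G_V(u)\},\qquad c^+=\inf\{|u|:G_U(u)>G_V(u)\},\\
\alpha^*=\lim_{\delta\to0}\ \esssup_{\|y\|<\delta}\ \varphi(U\mid\ell=y).
\end{gather*}
We say that an event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\begin{theorem}\label{main}
Suppose that $\lambda(V)<\lambda(U)<\infty$, so that the unedited posterior mass of $U$ tends to zero.
\begin{enumerate}
\item We have $c^->0$. For every $\alpha$, with high probability $k_n(\alpha)>c\sqrt{n\log n}$ if $c<c^-$, and $k_n(\alpha)\le c\sqrt{n\log n}$ if $c>c^+$. The constant $c^+$ is finite if and only if $\lambda_U(v)<\lambda_V(v)$ for some $v$. If every finite value of $\lambda_V$ is less than $\lambda(U)$ then $c^-=c^+$.
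\item For $c>c^+$, an explicit statistic of tempered posterior draws on $U$ and on $V$ specifies at most $c\sqrt{n\log n}$ insertions and deletions after which the mass of $U$ tends to one in probability.
\item If $\alpha<\alpha^*$ then $k_n(\alpha)/n\to0$ in probability. If $\alpha>\alpha^*$ then there is $a>0$ such that $k_n(\alpha)\ge an$ with high probability.
\item For all but countably many $\alpha<\alpha^*$ there is a constant $\kappa(\alpha)\in[\frac12,1]$ such that
\[k_n(\alpha)=n^{\kappa(\alpha)+o_p(1)}.\]
Every real number in $(\frac12,1)$ is the exponent of some real analytic model.
\end{enumerate}
\end{theorem}

Parts (1) and (2) come from a free energy formula that is uniform over edits of size $\sqrt{n\log n}$. They are proved in \S\ref{sec:critical} (Theorems \ref{threshold} and \ref{estimator}). Parts (3) and (4) use differentiation of measures and o-minimality, and are proved in \S\ref{sec:larger} (Theorems \ref{ceiling} and \ref{exponent}) and Proposition \ref{all_exponents}.

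Part (1) says that a more complex algorithm can be selected cheaply as soon as it is the simpler one in a single direction of function space. Part (3) says that some algorithms cannot be selected by any vanishing fraction of the data. For $\tanh$ networks the outcome depends on the width (Theorem \ref{networks}). If there are many more inputs than parameters, every exact solution can be selected with $n^{1-\delta}$ edits. If the network is very wide, no individual solution can be selected with $o(n)$ edits. Part (4) shows that the exponent of the price, unlike a learning coefficient, need not be rational. Finally, the estimator in part (2) cannot be replaced by linear response. In Proposition \ref{wrong_way} the price is asymptotic to $2\sqrt{n\log n}$ and the pseudoinverse of the susceptibility points in exactly the wrong direction.

Our results concern the exact posterior of a fixed model as $n\to\infty$. We make no claim about gradient descent or approximate sampling, and we do not obtain a closed formula for $\kappa(\alpha)$ in general.

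\subsection{Related work}

The preference of the posterior for small learning coefficients follows from Watanabe's free energy formula \cite{Wat09}; see \cite{CLM} for its use in comparing regions of parameter space. Wang and Murfet \cite{WM} posed the problem of overriding this preference through the data and gave experimental evidence that it can be done. The linear theory is developed in \cite{EM,Primer}. Kariya \cite{Kar} studies higher-order responses to the insertion of one observation, and separates them into parts across and within the fibres of a collective variable. Watanabe and Amari \cite{WA} treat layered models whose true distribution is at distance $n^{-1/2}$ from a singularity. Perturbations of that size are too small to reverse a difference of learning coefficients.

The scale $\sqrt{\log n/n}$ is the classical boundary for Bayes tests in regular models \cite{RS}, and tangent cones govern likelihood ratios at singular points \cite{Che,Drt}. Formula \eqref{eq:G} combines the cone with a volume exponent that varies over it. Its proof is the usual argument for Varadhan's lemma. The estimator of \S\ref{sec:estimation} combines importance sampling with Watanabe's WBIC \cite{Wat13}.

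Broderick, Giordano and Meager \cite{BGM} use a linear approximation to find small deletions that overturn a statistical conclusion. Zhu \cite{Zhu} designs teaching sets for Bayesian learners in exponential families. The upper bound in part (3) rests on the familiar fact that data do not update the conditional prior on unidentified parameters \cite{Poi}. Our treatment of wide networks uses the principle that convolution smooths the pushforward of a measure, developed for algebraic maps by Glazer and Hendel \cite{GH}.

In place of resolution of singularities we use the preparation theorem for subanalytic functions and the description of their volumes by Comte, Lion and Rolin \cite{CLR}. The use of o-minimality to control an integral through the volumes of its level sets, as in Lemma \ref{approximation}, is close in spirit to the work of Basu, Guo, Zhang and Zorin-Kranich on oscillatory integrals \cite{BGZZ}.

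\section{Setup}

Throughout, \emph{subanalytic} means globally subanalytic, that is, definable in the structure $\RR_{\mathrm{an}}$. The word \emph{definable} on its own refers to the larger structure $\RR_{\mathrm{an,exp}}$. Arbitrary real constants are allowed in both.

\begin{assumption}\label{standing}
The data space $X$ is finite, the parameter space $W\subset\RR^d$ is compact and subanalytic, and $\varphi$ is a bounded subanalytic probability density on $W$. The map $w\mapsto p_w$ is continuous and subanalytic, with values in the strictly positive probability vectors on $X$. The true distribution is $q=p_{w_0}$ for some $w_0$ in the support of the prior.
\end{assumption}

\begin{remark}
A conditional model is included by multiplying it by the input distribution, which cancels from the posterior. The assumption therefore covers transformers with finite vocabulary and context length, weights in a box, and analytic or ReLU activations, provided that they realize $q$. Two parameters with $p_w=q$ may still behave differently on inputs outside $X$.
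\end{remark}

We write $\varphi(E)$ for the prior mass of $E$. The map $\ell$ is bounded and subanalytic, and the population loss is $K(w)=\mathrm{KL}(q\|p_w)=-\ip q{\ell(w)}$. Products and exponentials of vectors in $\RR^X$ are taken entrywise. For $y,y'\in\ell(W)$ both $qe^y$ and $qe^{y'}$ are probability vectors, so
\begin{equation}\label{eq:KL}
\ip{qe^y}{y-y'}=\sum_xq_xe^{y_x}\big(e^{y'_x-y_x}-1-(y'_x-y_x)\big)\asymp\|y-y'\|^2
\end{equation}
uniformly. Taking $y=0$ gives $K\asymp\|\ell\|^2$ and $K=\frac12\|\ell\|^2+O(\|\ell\|^3)$.

\begin{definition}
For $N\in\RR^X$ and measurable $A\subset W$, the \emph{partition function} and the \emph{posterior} are
\[Z_A(N)=\int_Ae^{\ip N{\ell(w)}}\varphi(w)\dd w,\qquad \Pi_N(A)=\frac{Z_A(N)}{Z_W(N)}.\]
We write $N_n\in\ZZ^X$ for the vector of counts of $n$ independent samples from $q$.
\end{definition}

Thus $N_n=nq+O_p(\sqrt n)$, and $\Pi_{N_n}$ is the ordinary Bayesian posterior. The empirical and population posteriors of \cite{EM} at inverse temperature $\beta$ are $\Pi_{\beta N_n}$ and $\Pi_{n\beta q}$. The susceptibility of a function $\mathcal O$ to a perturbation $\xi\in\RR^X$ with $\ip q\xi=0$ is $\Cov(\mathcal O,\ip{q\xi}\ell)$ under the population posterior.

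\begin{definition}
An \emph{edit} is a vector $m\in\ZZ^X$ with $N_n+m\ge0$, and its \emph{size} is $|m|$. The \emph{price} of $U$ at level $\alpha\in(0,1)$ is
\[k_n(\alpha)=\inf\{|m|:m\text{ is an edit and }\Pi_{N_n+m}(U)\ge\alpha\}.\]
\end{definition}

Since $\ell$ is bounded, rounding $N$ to an integer vector changes each $Z_A(N)$ by a bounded factor. For edits of size $o(n)$ the effect on the posterior is smaller still.

\begin{lemma}\label{concentration}
For every $\delta>0$ there are $a,C>0$ such that $\Pi_{nq+m}(\|\ell\|\ge\delta)\le Ce^{-an}$ for all $m\in\RR^X$ with $|m|\le an$. If $|m|=o(n)$ and $|m'|=O(1)$, the total variation distance between $\Pi_{nq+m}$ and $\Pi_{nq+m+m'}$ tends to zero.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $K\ge2\gamma$ on $\{\|\ell\|\ge\delta\}$, and let $B=\sup_{x,w}|\ell_x(w)|$. The partition function of this set is at most $e^{-2\gamma n+aBn}$. That of $W$ is at least $\varphi(K\le\gamma)e^{-\gamma n-aBn}$, and $\varphi(K\le\gamma)>0$. Take $a=\gamma/(2B+1)$. For the second claim, the density of one posterior with respect to the other is proportional to $e^{\ip{m'}\ell}$. This is bounded, and tends to one in posterior probability by the first claim.
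\end{proof}

We will use the following facts from tame geometry. Here $z$ is a finite-dimensional parameter.

\begin{prop}\label{tame}
\leavevmode
\begin{enumerate}
\item \textup{(O-minimality; see \cite{DM}.)} The members of a definable family of subsets of $\RR$ are unions of boundedly many points and intervals. A definable function of one variable is $C^1$ and monotone near $0^+$ and near $+\infty$.
\item \textup{(Preparation \cite{Par,LR}.)} Let $F(z,s)$ be subanalytic, with $s\in\RR$. There are a constant $J$ and a finite set $Q\subset\mathbb Q$ with the following property. For each $z$ the line is a union of at most $J$ points and open intervals, and on each of these intervals
\[F(z,s)=a\,|s-s_0|^r\,u(s)\]
with $a\in\RR$, $r\in Q$, $J^{-1}\le u\le J$, and $s_0$ outside the interval.
\item \textup{(Volumes \cite{CLR}.)} If $E_z\subset W$ is a subanalytic family, then $\varphi(E_z)$ is a polynomial in finitely many positive subanalytic functions of $z$ and their logarithms. In particular it is definable.
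\end{enumerate}
\end{prop}

In (3) we have applied the cited theorem to the region under the graph of $\varphi$. By (1), the length of a bounded subset of $\RR$ varying in a subanalytic or definable family is a function of the same kind. By (2), near $s=0^+$ the function $F(z,\cdot)$ either vanishes or is comparable to a rational power of $s$, and only finitely many powers occur as $z$ varies.

\begin{lemma}[Volume lemma]\label{volume}
\leavevmode
\begin{enumerate}
\item For a subanalytic family $E_z\subset W$ there is a subanalytic function $b\ge0$ such that $b(z)\le\varphi(E_z)\le C_\theta\,b(z)^\theta$ for all $z$ and every $\theta\in(0,1)$.
\item For a subanalytic family $E_{z,r}\subset W$ with $r>0$ and each $z$, either $\varphi(E_{z,r})=0$ for all small $r$, or $\log\varphi(E_{z,r})/\log r$ converges as $r\to0$. The limits form a finite set of non-negative rational numbers.
\item Suppose that $g(r)=\varphi(E_{z,r})$ is positive and non-decreasing, and let $\gamma$ be the limit in \textup{(2)}. Then $g(ar)/g(r)\to a^\gamma$ as $r\to0$, and $g(ar)\le C(1+a)^{\gamma+1}g(r)$ for all $a>0$ and all small $r$.
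\end{enumerate}
\end{lemma}

\begin{proof}
After rescaling, $\varphi(E_z)$ is a constant times the integral over $[0,1]^d$ of a subanalytic function $F$ with values in $[0,1]$. Single out one variable $s$ and put
\[F^\sharp=\sup_{a>0}\,a\Leb\{s\in[0,1]:F>a\}.\]
This is a subanalytic function of the remaining variables with values in $[0,1]$, and $F^\sharp\le\int F\dd s$. In the other direction we have Kolmogorov's inequality
\[\int_0^1F^\theta\dd s\le\int_0^\infty\theta a^{\theta-1}\min(1,F^\sharp/a)\dd a=\frac{(F^\sharp)^\theta}{1-\theta}.\]
Repeating this for each of the $d$ variables and using $F\le F^\theta$ proves (1). For (2), apply preparation to $b(z,r)$ and let $\theta\to1$.

In (3) the function $rg'(r)/g(r)$ is definable, so it has a limit as $r\to0$. By l'H\^opital's rule the limit is $\gamma$. Integration gives the first claim. It also gives the second when $ar$ is at most a fixed small $r_0$, and the case $ar>r_0$ follows from $g\le1\le Cg(r_0)$.
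\end{proof}

\section{Critical Edits}\label{sec:critical}

In this section we consider edits of size $O(\sqrt{n\log n})$. We put $\eps_n=\sqrt{\log n/n}$, so that this scale is $n\eps_n$. The letter $A$ denotes a subanalytic subset of $W$.

\subsection{Directional learning coefficients}

\begin{definition}
For $v\in\RR^X$ and $\eta>0$ let
\[\lambda_A(v,\eta)=\lim_{\eps\to0}\frac{\log\varphi\{w\in A:\|\ell(w)-\eps v\|<\eps\eta\}}{2\log\eps}\in[0,\infty].\]
The \emph{directional learning coefficient} is $\lambda_A(v)=\sup_{\eta>0}\lambda_A(v,\eta)$, and $\lambda(A)=\lambda_A(0)$.
\end{definition}

The limit exists by Lemma \ref{volume}(2). Since $K\asymp\|\ell\|^2$, the number $\lambda(A)$ is the exponent of $\varphi\{w\in A:K(w)\le r\}$ as $r\to0$, which is the learning coefficient of \cite{Wat09} for the region $A$.

\begin{lemma}\label{directional}
The function $\lambda_A$ takes finitely many values, each rational or infinite, and $\lambda_A(v)=\lambda_A(v,\eta)$ for all sufficiently small $\eta$. We have $\lambda_A(av)=\lambda_A(v)\ge\lambda(A)$ for $a>0$. Every $v$ has a neighborhood on which $\lambda_A\ge\lambda_A(v)$.
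\end{lemma}

\begin{proof}
By Lemma \ref{volume}(2) the numbers $\lambda_A(v,\eta)$ lie in a finite set, and they can only increase when the ball $B(v,\eta)$ is replaced by a ball contained in it. This gives the first sentence. Rescaling $\eps$ gives $\lambda_A(av,a\eta)=\lambda_A(v,\eta)$. In particular $\lambda_A(0,\eta)$ does not depend on $\eta$. The remaining claims follow from the inclusions $B(v,\eta)\subset B(0,\|v\|+\eta)$ and $B(v',\eta/2)\subset B(v,\eta)$, the latter for $\|v'-v\|<\eta/2$.
\end{proof}

\begin{definition}
Suppose that $\lambda(A)<\infty$. The \emph{tangent cone} of $A$ is the closed cone $T_A=\{v:\lambda_A(v)<\infty\}$, and the \emph{spread} of $A$ is $\Delta_A=\max_{T_A}\lambda_A-\lambda(A)$. We call $A$ \emph{pure} if $\Delta_A=0$.
\end{definition}

When $\lambda(A)<\infty$, Lemma \ref{directional} shows that the maximum in \eqref{eq:G} is attained. The function $G_A$ is then finite and convex, hence continuous, and $G_A(0)=-\lambda(A)$.

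\subsection{The threshold}

We first isolate the integral estimate that we need.

\begin{lemma}\label{laplace}
Let $H_n\colon W\to\RR$ be measurable and let $H\colon\RR^X\to\RR$ be continuous. Suppose that $H_n-H(\ell/\eps_n)\to0$ uniformly on $\{\|\ell\|\le R\eps_n\}$ for every $R$, and that
\[\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{\|\ell\|\ge R\eps_n}H_n=-\infty.\]
Then
\[\frac1{\log n}\log\int_An^{H_n}\varphi\dd w\to\sup_v\,[H(v)-\lambda_A(v)].\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. For each $v$ choose $\eta$ so small that $\lambda_A(v,\eta)=\lambda_A(v)$ and $|H-H(v)|\le\delta$ on $B(v,\eta)$. Since $\eps_n^2=n^{-1+o(1)}$, the set of $w\in A$ with $\ell(w)/\eps_n\in B(v,\eta)$ has prior mass $n^{-\lambda_A(v)+o(1)}$. This mass is eventually zero if $\lambda_A(v)=\infty$. The contribution of the set to the integral is therefore within a factor $n^{\delta+o(1)}$ of $n^{H(v)-\lambda_A(v)}$. A single such set gives the lower bound. For the upper bound, cover the closed ball of radius $R$ by finitely many of the balls $B(v,\eta)$. The rest of $A$ contributes less than any prescribed power of $n$ once $R$ is large.
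\end{proof}

\begin{theorem}[Free energy formula]\label{free_energy}
Suppose that $\lambda(A)<\infty$ and let $a_n\to1$. For every $R>0$,
\[\sup_{|u|\le R}\left|\frac{\log Z_A\big(a_nN_n+\sqrt{n\log n}\,u\big)}{\log n}-G_A(u)\right|\to0\]
in probability.
\end{theorem}

\begin{proof}
First replace $N_n$ by $nq$ and fix $u$. The integrand is $n^{H_n}$, where
\[H_n=-a_nK/\eps_n^2+\ip u{\ell/\eps_n}.\]
By \eqref{eq:KL}, Lemma \ref{laplace} applies with $H(v)=\ip uv-\frac12\|v\|^2$. This gives convergence for each $u$. Both sides are finite convex functions of $u$, so the convergence is uniform on compact sets. Restoring $N_n$ shifts $u$ by $O_p(1/\sqrt{\log n})$, and $G_A$ is uniformly continuous on compact sets.
\end{proof}

\begin{theorem}\label{threshold}
Suppose that $\lambda(V)<\lambda(U)<\infty$.
\begin{enumerate}
\item We have $c^->0$. The largest posterior mass of $U$ attainable by an edit of size at most $c\sqrt{n\log n}$ tends in probability to zero if $c<c^-$, and to one if $c>c^+$.
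\item We have $c^+<\infty$ if and only if $\lambda_U(v)<\lambda_V(v)$ for some $v$. We have $c^-<\infty$ if and only if $\lambda_U(v)\le\lambda_V(v)$ for some $v\in T_U$.
\item If $\Delta_V<\lambda(U)-\lambda(V)$ then $c^-=c^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $G_U-G_V$ is continuous and negative at $0$, so $c^->0$. By Theorem \ref{free_energy}, the posterior odds of $U$ after the edit $m=\sqrt{n\log n}\,u$ are
\begin{equation}\label{eq:odds}
n^{G_U(u)-G_V(u)+o_p(1)},
\end{equation}
uniformly for $|u|\le c$. If $c<c^-$, the maximum of $G_U-G_V$ on this ball is negative. If $c>c^+$, choose $u$ with $|u|<c$ and $G_U(u)>G_V(u)$, and round $\sqrt{n\log n}\,u$ to an integer vector. Since $q>0$, this is an edit with high probability. This proves (1).

For (2), suppose that $G_U(u)\ge G_V(u)$ and let $v\in T_U$ attain the maximum defining $G_U(u)$. Using the same $v$ in $G_V(u)$ gives
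\[\lambda_V(v)-\lambda_U(v)\ge G_U(u)-G_V(u),\]
which proves both forward implications. Conversely, fix $v\in T_U$ and choose $\eta$ with $\lambda_V\ge\lambda_V(v)$ on $B(v,\eta)$. For $a>0$ and $u=aqv$ we have
\[\ip u{v'}-\tfrac12\|v'\|^2=\tfrac12a^2\|v\|^2-\tfrac12\|v'-av\|^2.\]
Take $v'=av$ in $G_U(u)$. In $G_V(u)$, either $\|v'-av\|<a\eta$, in which case $\lambda_V(v')\ge\lambda_V(v)$, or the last term is at most $-\frac12a^2\eta^2$. Since $\lambda_V\ge0$,
\[G_U(u)-G_V(u)\ge\min\big(\lambda_V(v),\tfrac12a^2\eta^2\big)-\lambda_U(v).\]
Taking $a$ large proves both converses.

For (3), let $a>1$. Substituting $av$ for $v$ in \eqref{eq:G} gives
\[G_A(au)=\max_{v\in T_A}\Big[a^2\big(\ip uv-\tfrac12\|v\|^2-\lambda_A(v)\big)+(a^2-1)\lambda_A(v)\Big].\]
It follows that
\[G_U(au)-G_V(au)\ge a^2\big(G_U(u)-G_V(u)\big)+(a^2-1)\big(\lambda(U)-\lambda(V)-\Delta_V\big).\]
So $G_U(u)\ge G_V(u)$ implies $G_U(au)>G_V(au)$ for every $a>1$.
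\end{proof}

\begin{example}
If $A$ is pure then $G_A(u)=\frac12s_A(u)^2-\lambda(A)$, where $s_A(u)=\max\{\ip uv:v\in T_A,\ \|v\|\le1\}$. When $U$ and $V$ are both pure, Theorem \ref{threshold} therefore gives, for every $\alpha$,
\[\frac{k_n(\alpha)}{\sqrt{n\log n}}\to\left(\frac{2\,(\lambda(U)-\lambda(V))}{\max_{|u|\le1}\big(s_U(u)^2-s_V(u)^2\big)}\right)^{1/2}\]
in probability. The limit is finite exactly when $T_U\not\subset T_V$.
\end{example}

\begin{remark}
At this scale no data need be fabricated. Given a real vector $m$, all entries of $m-aN_n$ are negative for some $a=O_p(|m|/n)$, and the factor $a_n$ in Theorem \ref{free_energy} shows that \eqref{eq:odds} is unchanged. So if $c^+<\infty$ then $O(\sqrt{n\log n})$ deletions suffice.
\end{remark}

\begin{remark}
The free energy formula has a version for continuous data. In the setting and notation of \cite{EM}, suppose that $q$ is realizable, that $\EE_qf^2\le CK$, and that $|K_n-K|\le O_p(n^{-1/2})\sqrt K$ uniformly on $W$, as in Watanabe's standard form. Fix perturbations $\xi_1,\dots,\xi_r$ with loss variations $\Delta K_j$, and give the sample $x_i$ the weight $1+\eps_n\sum_jh_j\xi_j(x_i)$. Lemmas \ref{directional} and \ref{laplace} use only that $\ell$ is a bounded subanalytic map, so we may replace it by $(\sqrt K,\Delta K_1,\dots,\Delta K_r)$. We have $|\Delta K_j|\le C\sqrt K$ by Cauchy--Schwarz, and the empirical loss variations are uniformly within $O_p(n^{-1/2})$ of $\Delta K_j$ by \cite[\S3.3]{EM}. Lemma \ref{laplace} then shows that the reweighted log partition function of $A$, divided by $\log n$, tends in probability to $\sup_v[-v_0^2-\sum_jh_jv_j-\lambda_A(v)]$.
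\end{remark}

\subsection{Sampling-based estimation}\label{sec:estimation}

The function $G_A$ depends on $q$ and on the geometry of the model, neither of which is known in applications. We now estimate it from the table that is used to estimate susceptibilities, namely the loss of each data point at each of a number of tempered posterior draws.

\begin{definition}
Let $\beta=1/\log n$. For $A\in\{U,V\}$ let $w_1,\dots,w_T$ be independent draws from $\Pi_{\beta N_n}(\cdot\mid A)$. The \emph{nonlinear response estimator} is
\[\widehat G_A(m)=\log\Big(\frac1T\sum_{i=1}^Te^{\ip{N_n+m}{\log p_{w_i}}}\Big)+\frac1T\sum_{i=1}^T\ip{N_n}{\log p_{w_i}}.\]
The \emph{estimated edit} $\widehat m_c$ is any maximizer of $\widehat G_U-\widehat G_V$ among edits of size at most $c\sqrt{n\log n}$.
\end{definition}

The second term is the negative of the WBIC of $A$. It stands in for the unknown normalizing constant of the sampling distribution. The following lemma contains the version of Watanabe's theorem \cite{Wat13} that we need, and we include a proof since our models need not be analytic.

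\begin{lemma}\label{wbic}
Suppose that $\lambda(A)<\infty$. Uniformly over data with $|N_n-nq|\le\sqrt n\,(\log n)^{1/4}$, we have $Z_A(\beta N_n)=n^{-\lambda(A)+o(1)}$. Moreover, under $\Pi_{\beta N_n}(\cdot\mid A)$ the variable $Y=\ip{\beta N_n}\ell$ has mean $-\lambda(A)+o(1)$ and bounded variance.
\end{lemma}

\begin{proof}
Put $t=n\beta=\eps_n^{-2}$ and $g(r)=\varphi\{w\in A:K\le r\}$. Then $Z_A(tq)=\int_0^\infty e^{-s}g(s/t)\dd s$. By Lemma \ref{volume}(3) and dominated convergence, $Z_A(tq)/g(1/t)$ has a finite positive limit. Hence $Z_A(tq)=n^{-\lambda(A)+o(1)}$. Writing $\EE_t$ for expectation under $\Pi_{tq}(\cdot\mid A)$, we also obtain
\[\EE_t\,e^{-atK}=\frac{Z_A((1+a)tq)}{Z_A(tq)}\to(1+a)^{-\lambda(A)}\qquad(a>-1).\]
So $\EE_te^{tK/2}$ is bounded and $\EE_t[tK]\to\lambda(A)$.

Now $Y=-tK+\Xi$, where $\Xi=\beta\ip{N_n-nq}\ell$ satisfies $|\Xi|\le C\beta^{1/4}\sqrt{tK}$. The exponential moment bound gives $\EE_t[(1+tK)^2|e^\Xi-1|]\to0$. All the claims follow, because $Z_A(\beta N_n)=Z_A(tq)\EE_te^\Xi$ and the sampling distribution has density $e^\Xi/\EE_te^\Xi$ with respect to $\Pi_{tq}(\cdot\mid A)$.
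\end{proof}

\begin{theorem}\label{estimator}
Suppose that $\lambda(V)<\lambda(U)<\infty$, and that the number of draws on each $A\in\{U,V\}$ satisfies $T\ge n^{\Delta_A+\delta}$ for some $\delta>0$. Then
\[\frac{(\widehat G_U-\widehat G_V)\big(\sqrt{n\log n}\,u\big)}{\log n}\to G_U(u)-G_V(u)\]
in probability, uniformly on compact sets. For every $c>c^+$ we have $\Pi_{N_n+\widehat m_c}(U)\to1$ in probability.
\end{theorem}

\begin{proof}
Replacing $\log p_w$ by $\ell(w)$ subtracts $\ip{2N_n+m}{\log q}$ from both $\widehat G_U(m)$ and $\widehat G_V(m)$, so we may make this replacement. We condition on data satisfying the hypothesis of Lemma \ref{wbic}, which holds with high probability. The second term of $\widehat G_A$, divided by $\log n$, is then the sample mean of $Y$. It tends to $-\lambda(A)$ by Chebyshev's inequality.

Fix $u$, put $m=\sqrt{n\log n}\,u$, and let $S$ be the average inside the logarithm. By Theorem \ref{free_energy} and Lemma \ref{wbic}, its expectation over the draws is
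\[\frac{Z_A((1+\beta)N_n+m)}{Z_A(\beta N_n)}=n^{G_A(u)+\lambda(A)+o_p(1)}.\]
Markov's inequality gives $S\le n^{G_A(u)+\lambda(A)+o_p(1)}$.

For the lower bound let $v$ attain the maximum in $G_A(u)$, and let $E=\{w\in A:\|\ell/\eps_n-v\|<\eta\}$ with $\eta\in(0,1)$. On $E$ the variable $Y$ is bounded uniformly in $n$. So each draw lands in $E$ with probability
\[\pi_n\asymp\varphi(E)/Z_A(\beta N_n)\ge n^{\lambda(A)-\lambda_A(v)-o(1)}.\]
Since $\lambda_A(v)-\lambda(A)\le\Delta_A$ we have $T\pi_n\to\infty$, and with high probability at least $T\pi_n/2$ draws land in $E$. Each of these satisfies
\[\frac{\ip{N_n+m}\ell}{\log n}\ge\ip uv-\tfrac12\|v\|^2-O(\eta)-o(1).\]
Thus $S\ge n^{G_A(u)+\lambda(A)-O(\eta)-o(1)}$ with high probability.

As $\eta$ was arbitrary, $\widehat G_A(m)/\log n\to G_A(u)$ in probability for each $u$. Random convex functions that converge pointwise in probability to a finite function converge uniformly on compact sets in probability \cite[\S6]{Pol}. This proves the first claim. If $c>c^+$, it follows that $G_U-G_V$ exceeds a positive constant at $\widehat m_c/\sqrt{n\log n}$ with high probability. Now apply \eqref{eq:odds}.
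\end{proof}

\begin{remark}
When $U$ and $V$ are pure, $n^\delta$ draws suffice for any $\delta>0$. Since $c^-=c^+$ in that case, no procedure can improve on the constant achieved by $\widehat m_c$, even with knowledge of $q$. We do not address the computational cost of maximizing $\widehat G_U-\widehat G_V$.
\end{remark}

\section{Larger Edits}\label{sec:larger}

If $c^-=\infty$ then critical edits never select $U$. Larger edits may still do so, since they detect more than the tangent cone. We first determine what edits of size $o(n)$ can achieve and then study their growth rate. Write $\mu_A$ for the pushforward under $\ell$ of the prior restricted to $A$, and put $\mu=\mu_W$.

\subsection{The ceiling}

No hypothesis on $\lambda(U)$ or $\lambda(V)$ is needed in this subsection. Let $\rho=\mathrm d\mu_U/\mathrm d\mu$, so that $\rho(y)=\varphi(U\mid\ell=y)$. The essential supremum defining $\alpha^*$ is taken with respect to $\mu$. We have
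\begin{equation}\label{eq:mixture}
\Pi_N(U)=\frac{\int\rho(y)e^{\ip Ny}\dd\mu(y)}{\int e^{\ip Ny}\dd\mu(y)}.
\end{equation}

\begin{theorem}\label{ceiling}
If $\alpha>\alpha^*$, there is $a>0$ such that $k_n(\alpha)\ge an$ with high probability. If $\alpha<\alpha^*$ then $k_n(\alpha)/n\to0$ in probability.
\end{theorem}

\begin{proof}
Let $\alpha>\alpha^*$. Choose $\alpha'<\alpha$ and $\delta>0$ with $\rho\le\alpha'$ almost everywhere on $B(0,\delta)$. By \eqref{eq:mixture} and Lemma \ref{concentration}, $\Pi_{nq+m}(U)\le\alpha'+Ce^{-an}$ whenever $|m|\le an$. With high probability this covers every edit of size at most $an/2$.

Let $\alpha<\alpha^*$ and $\delta>0$. The set of $y\in B(0,\delta)$ with $\rho(y)>\alpha$ has positive $\mu$-measure. By the Lebesgue--Besicovitch differentiation theorem it contains a point $y$ of the support of $\mu$ for which
\[e(r)=\frac1{g(r)}\int_{B(y,r)}|\rho-\rho(y)|\dd\mu\to0\qquad(r\to0),\]
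where $g(r)=\mu(B(y,r))$. Let $N'=\lfloor nqe^y\rfloor$. By \eqref{eq:KL}, for all $y'\in\ell(W)$,
\[-Cn\|y'-y\|^2-C\le\ip{N'}{y'-y}\le-cn\|y'-y\|^2+C\]
with constants $c,C>0$. Subtract $\rho(y)$ from \eqref{eq:mixture}, restrict the denominator to $B(y,n^{-1/2})$, and split the numerator into shells of width $n^{-1/2}$. This gives
\[|\Pi_{N'}(U)-\rho(y)|\le C\sum_{j\ge1}e^{-c(j-1)^2}\,\frac{g(jn^{-1/2})}{g(n^{-1/2})}\,e(jn^{-1/2}).\]
By Lemma \ref{volume}(3) the ratio is bounded by a polynomial in $j$, and $e\le1$. The sum therefore tends to zero by dominated convergence. Hence $\Pi_{N'}(U)>\alpha$ for large $n$, and
\[k_n(\alpha)\le|N'-N_n|\le C\delta n+O_p(\sqrt n)\]
with $C$ independent of $\delta$.
\end{proof}

There is a simple sufficient condition for a polynomial saving: $U$ should compute distributions arbitrarily close to $q$ that $V$ cannot compute. Let $S_A\subset\ell(W)$ be the support of $\mu_A$. It is compact, and it is subanalytic by Lemma \ref{volume}(1) applied to the masses $\mu_A(B(y,r))$.

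\begin{prop}\label{saving}
Suppose that $0$ lies in the closure of $S_U\setminus S_V$. Then $\alpha^*=1$, and there are a rational number $\theta\ge2$ and a constant $C$ such that for every $\alpha$, with high probability,
\[k_n(\alpha)\le Cn^{1-1/\theta}(\log n)^{1/\theta}.\]
\end{prop}

\begin{proof}
The bound implies $\alpha^*=1$ by Theorem \ref{ceiling}. If $0\notin S_V$ then no edit is needed, by Lemma \ref{concentration}, so assume that $0\in S_V$. Consider the subanalytic function
\[g(r)=\max_{|h|\le r}\Big[\max_{y\in S_U}\ip{q+h}y-\max_{y\in S_V}\ip{q+h}y\Big].\]
By \eqref{eq:KL}, each $y\in\ell(W)$ is the unique maximizer of $\ip{qe^y}\cdot$ on $\ell(W)$. Taking $h=qe^y-q$ with $y\in S_U\setminus S_V$ small shows that $g(r)>0$ for all $r>0$. The second maximum is non-negative and $\ip{q+h}y\le-c\|y\|^2+Cr\|y\|$, so $g(r)=O(r^2)$. By preparation, $g(r)\asymp r^\theta$ for a rational $\theta\ge2$.

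Covering $S_U$ by finitely many balls of radius $r/2$ centered in $S_U$ shows that $\inf_{y\in S_U}\mu_U(B(y,r))>0$ for each $r>0$. If $b(y,r)$ is given by Lemma \ref{volume}(1), it follows that the subanalytic function $\inf_{y\in S_U}b(y,r)$ is positive. Hence there is $a$ such that $\mu_U(B(y,r))\ge r^a$ for all $y\in S_U$ and all small $r$.

Let $h$ attain the maximum $g(r)$ for $r=(C_0\log n/n)^{1/\theta}$, and let $N'=\lfloor n(q+h)\rfloor$. Restricting $Z_U(N')$ to the ball of radius $1/n$ about a maximizer in $S_U$ gives
\[Z_U(N')/Z_V(N')\ge c\,n^{-a}e^{ng(r)}.\]
This tends to infinity if $C_0$ is large. Finally $|N'-N_n|\le nr+O_p(\sqrt n)$, and $nr/\sqrt n\to\infty$.
\end{proof}

\subsection{The exponent}

To show that the price has an exponent we must rule out oscillation in $n$ after optimizing over all edits. This would follow from o-minimality if the partition functions were definable, but in general they are not (see \cite{DGS}). The following approximation is enough for our purpose.

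\begin{lemma}\label{approximation}
The function $N\mapsto\Pi_N(U)$ is a uniform limit on $\RR^X$ of definable functions.
\end{lemma}

\begin{proof}
Call a function $F(z,s)$ \emph{moderate} if there is a constant $C$ with the following property. For all $z$, every bounded interval $I$ on which $F(z,\cdot)$ is positive has a subinterval of length $|I|/C$ on which $F(z,\cdot)$ varies by a factor of at most $C$. Subanalytic functions are moderate. Indeed one of the intervals in Proposition \ref{tame}(2) meets $I$ in an interval of length at least $|I|/J$, and on the middle third of this intersection $|s-s_0|$ varies by a factor of at most $2$.

Next we show that $F=P(f_1,\dots,f_k,\log f_1,\dots,\log f_k)$ is moderate whenever $P$ is a polynomial and the $f_i$ are positive and subanalytic. After passing to a subinterval $k$ times, there are numbers $a_i>0$ such that $f_i/a_i$ stays in a fixed compact interval $[1/C,C]$. There $\log f_i=c_i+\log(f_i/a_i)$ with $c_i=\log a_i$, and the logarithm restricted to $[1/C,C]$ is subanalytic. Regard the $a_i$ and $c_i$ as additional independent parameters. Then $F$ agrees on the subinterval with a member of one fixed subanalytic family, and one further subdivision proves the claim.

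Let $A$ be subanalytic with $\varphi(A)>0$, and put
\[F(N,s)=\varphi\{w\in A:-\ip N{\ell(w)}\le s\},\qquad g(N,s)=e^{-s}F(N,s),\qquad\gamma(N)=\sup_sg(N,s).\]
By Proposition \ref{tame}(3) these functions are definable and $F$ is moderate. We have $Z_A(N)=\int_\RR g(N,s)\dd s$, and $Z_A(N)\ge\gamma(N)>0$ because $F$ is non-decreasing in $s$. For $0<a\le1$ the set $\{s:g(N,s)>a\gamma(N)\}$ is bounded and has boundedly many components. Let $I$ be one of them. For $s<s'$ in the subinterval provided by moderateness,
\[s'-s=\log\frac{F(N,s')}{F(N,s)}+\log\frac{g(N,s)}{g(N,s')}\le\log C+\log\frac1a.\]
Hence the length $L(N,a)$ of the whole set is at most $C'(1+\log(1/a))$, uniformly in $N$.

The function $L$ is definable and non-increasing in $a$, and $Z_A(N)=\gamma(N)\int_0^1L(N,a)\dd a$. For every positive integer $j$ we conclude that
\[0\le Z_A(N)-\frac{\gamma(N)}j\sum_{i=1}^jL(N,i/j)\le\gamma(N)\int_0^{1/j}L(N,a)\dd a\le\frac{C'(2+\log j)}j\,Z_A(N).\]
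The finite sum is definable. Apply this to $A=U$ and $A=V$ and use $\Pi_N(U)=Z_U/(Z_U+Z_V)$. If either set has prior mass zero there is nothing to prove.
\end{proof}

\begin{theorem}\label{exponent}
Suppose that $\lambda(V)<\lambda(U)<\infty$. For all but countably many $\alpha<\alpha^*$ there are constants $\kappa(\alpha)\in[\frac12,1]$ and $c(\alpha)\in[c^-,c^+]$, the latter possibly infinite, such that
\[\frac{\log k_n(\alpha)}{\log n}\to\kappa(\alpha)\qquad\text{and}\qquad\frac{k_n(\alpha)}{\sqrt{n\log n}}\to c(\alpha)\]
in probability.
\end{theorem}

\begin{proof}
Let $b_s(n)$ be either the family $n^s$ with $s\in(\frac12,1)$ or the family $s\sqrt{n\log n}$ with $s\in(0,\infty)$. For real $n>1$ put
\[M_s(n)=\sup\{\Pi_{nq+m}(U):m\in\RR^X,\ |m|\le b_s(n)\}.\]
By Lemma \ref{approximation}, $M_s$ is a uniform limit of bounded definable functions of $n$. Each of these converges as $n\to\infty$, so $M(s)=\lim_nM_s(n)$ exists. The function $M$ is non-decreasing, and so it takes only countably many values more than once. For any other $\alpha$ there is $s_\alpha$, possibly an endpoint of the range of $s$, such that $M(s)<\alpha$ for $s<s_\alpha$ and $M(s)>\alpha$ for $s>s_\alpha$.

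In both families $b_s(n)=o(n)$, and $(b_{s'}(n)-b_s(n))/\sqrt n\to\infty$ when $s<s'$. If $s<s'<s_\alpha$, then with high probability every edit of size at most $b_s(n)$ leaves the counts within $b_{s'}(n)$ of $nq$. Hence $k_n(\alpha)>b_s(n)$ with high probability. If $s_\alpha<s<s'$, round a maximizer $nq+m$ for $M_s(n)$ to an integer vector. By Lemma \ref{concentration} this changes the mass of $U$ by $o(1)$, so $k_n(\alpha)\le b_{s'}(n)$ with high probability.

It remains to account for the endpoints. By Theorems \ref{threshold} and \ref{ceiling} we have $\sqrt n\le k_n(\alpha)\le n$ with high probability, and Theorem \ref{threshold} places the second limit in $[c^-,c^+]$.
\end{proof}

\subsection{Selection in neural networks}

We end with a family of networks in which both sides of Theorem \ref{ceiling} occur. Fix distinct inputs $s_1,\dots,s_D\in\RR^{d_0}$, each of probability $1/D$. Consider the binary classifier whose vector of logits is
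\[F(w)=\Big(\sum_{j=1}^Ha_j\tanh(b_j\cdot s_i+c_j)\Big)_{1\le i\le D},\]
with the uniform prior on $W=[-1,1]^d$, where $d=H(d_0+2)$. The vectors $F(w)$ and $\ell(w)$ determine one another continuously. Permuting the units $(a_j,b_j,c_j)$ and changing their signs preserves $F$. For an exact solution $w^*$, meaning that $p_{w^*}=q$, let $U_r(w^*)$ be the set of points of $W$ at distance less than $r$ from the orbit of $w^*$ under these symmetries.

\begin{theorem}\label{networks}
Suppose that $q$ is realized by a network of this form with $H_1$ units.
\begin{enumerate}
\item Let $H\ge H_1$ and $D\ge2d+1$. For almost every choice of inputs, every exact solution $w^*$ and every $r>0$, there is $\delta>0$ such that the price of $U_r(w^*)$ at any level $\alpha$ is at most $n^{1-\delta}$ with high probability.
\item Fix the inputs and let $H$ be sufficiently large. For every level $\alpha$ there is $r>0$ such that, for every exact solution $w^*$, the price of $U_r(w^*)$ is at least a positive constant times $n$ with high probability.
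\end{enumerate}
\end{theorem}

\begin{proof}
Call $w$ irreducible if all $a_j$ and $b_j$ are non-zero and $(b_i,c_i)\ne\pm(b_j,c_j)$ for $i\ne j$. Such points are dense. By Sussmann's theorem \cite{Sus}, any network with $H$ units that computes the same function on $\RR^{d_0}$ as an irreducible $w$ lies in the orbit of $w$. By Sontag's theorem \cite{Son}, for an analytic family of functions with $d$ parameters, almost every tuple of $2d+1$ inputs separates all distinct members of the family. So the fibre of $\ell$ through an irreducible point is its orbit.

The set $U=U_r(w^*)$ is open in $W$ and invariant, and its complement $V$ is compact. For irreducible $w\in U$ we therefore have $\ell(w)\in S_U$ and $\ell(w)\notin\ell(V)\supset S_V$. Letting $w\to w^*$ and applying Proposition \ref{saving} proves (1).

For (2), let $\nu$ be the law of the contribution $a\,\psi(b,c)$ of one unit, where $\psi=(\tanh(b\cdot s_i+c))_i$. The components of $\psi$ are linearly independent analytic functions: when the numbers $b\cdot s_i$ are distinct, they have distinct poles as functions of $c\in\mathbb C$. So $e\cdot\psi$ vanishes only on a null set for each unit vector $e$. By compactness of the sphere, $\sup_e\Pr(|e\cdot\psi|\le t)\to0$ as $t\to0$. By Lemma \ref{volume}(1) and preparation this supremum is bounded by a positive power of $t$. Integrating over $a$ gives
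\[|\widehat\nu(\zeta)|\le\EE\min\big(1,|\zeta\cdot\psi|^{-1}\big),\]
which therefore decays like a negative power of the length of $\zeta$.

It follows that there is $H_0$ such that $\nu^{*H}$ has a bounded continuous density $f_H$ for all $H\ge H_0$. Since $\nu$ is symmetric, $f_{2H_0}(0)=\int f_{H_0}^2>0$. Let $H\ge2H_0+H_1$. The true logit vector $F^*$ lies in the support of $\nu^{*(H-2H_0)}$, so $f_H(F^*)>0$.

For a set $B$ of parameters of one unit, the conditional prior probability that the first unit lies in $B$ given $F=z$ is at most
\[\Pr(B)\,\frac{\sup f_{H-1}}{f_H(z)}.\]
On $U_r(w^*)$ the first unit lies within distance $r$ of one of at most $2H$ points. Letting $z\to F^*$ gives $\alpha^*\le Cr^{d_0+2}$, with $C$ independent of $w^*$. Now apply Theorem \ref{ceiling}.
\end{proof}

\appendix

\section{The Pseudoinverse and the Range of Exponents}

This appendix contains the two examples promised in the introduction. In both we take $X=\{\pm1\}^D$, let $q$ be uniform, and use models that factor through the family
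\[p_y(x)=\prod_{i=1}^D\frac{e^{x_iy_i}}{2\cosh y_i},\qquad y\in[-1,1]^D.\]
Put $\psi=\log\cosh$, so that $\frac13\le\psi''\le1$ and $\frac13y^2\le\psi(y)\le\frac12y^2$ on $[-1,1]$. A data set with $n'$ points and sum $S\in\RR^D$ has log likelihood ratio
\[S\cdot y-n'\sum_i\psi(y_i).\]
For the original data $S=O_p(\sqrt n)$. An edit $m$ changes $n'$ and each $S_i$ by at most $|m|$.

For the first example let $D=1$ and let $W$ be a disjoint union of three intervals. The set $V$ is a copy of $y\in[0,1]$ with prior density $1$. The set $U$ consists of a copy of $y\in[0,1]$ with density $y^2$ and a copy of $y\in[-1,0]$ with density $y^4$. These densities are understood up to a common normalization. The space of perturbations is spanned by $\xi(x)=x$, and a positive multiple of $\xi$ increases $S$.

\begin{prop}\label{wrong_way}
In this model the population susceptibility of the indicator $1_U$ to $\xi$ is positive for large $n\beta$. Consequently the pseudoinverse, and each of its ridge regularizations, prescribes increasing $S$ in order to increase the mass of $U$. After any sequence of edits of size $o(n)$ that increase $S$, the mass of $U$ tends to zero in probability. Nevertheless $k_n(\alpha)/\sqrt{n\log n}\to2$ in probability for every $\alpha$.
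\end{prop}

\begin{proof}
Put $t=n\beta$. Since $\ip{q\xi}\ell=y$, the susceptibility is
\[\Pi_{tq}(U)\,\Pi_{tq}(V)\,\big(\EE[y\mid U]-\EE[y\mid V]\big).\]
Rescaling $y$ by $\sqrt t$ shows that $\sqrt t\,\EE[y\mid V]\to\sqrt{2/\pi}$ and $\sqrt t\,\EE[y\mid U]\to2\sqrt{2/\pi}$. Here the negative interval has relative weight $O(1/t)$ in $U$ and does not affect the limit. This proves positivity. The inverse $1/\chi$ and the regularized inverse $\chi/(\chi^2+\lambda)$ of a non-zero scalar $\chi$ both have the sign of $\chi$.

After an edit of size $o(n)$ that increases $S$, we have $S\ge-O_p(\sqrt n)$. Then $1/Z_V=O_p(n^{1/2})$, while the negative interval contributes $O_p(n^{-5/2})$ to $Z_U$. The part $0\le y\le\delta$ of $U$ contributes at most $\delta^2Z_V$, and the part $y>\delta$ has vanishing posterior mass by Lemma \ref{concentration}. As $\delta$ is arbitrary, the mass of $U$ tends to zero.

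Finally, $T_V$ is the ray through $\xi$ and $T_U$ is the line through $\xi$, with $\lambda_V(\xi)=\frac12$, $\lambda_U(\xi)=\frac32$ and $\lambda_U(-\xi)=\frac52$. Let $\sigma_\pm$ be the positive and negative parts of $\ip u\xi$. Then
\[G_V(u)=\tfrac12\sigma_+^2-\tfrac12,\qquad G_U(u)=\max\big(\tfrac12\sigma_+^2-\tfrac32,\ \tfrac12\sigma_-^2-\tfrac52\big).\]
Hence $c^-=c^+=2$, and Theorem \ref{threshold} applies.
\end{proof}

For the second example let $D=3$. Fix a real number $\tau\in(0,1)$ and a rational number $k$ with $1/\tau<k<2/\tau-1$. Let $W$ be a disjoint union of three copies $U,V_+,V_-$ of the rectangle $[0,1]\times[-1,1]$ with coordinates $(s,z)$, and let $V=V_+\cup V_-$. Define the model and the unnormalized prior density by
\[\begin{array}{lll}
U:& y=(s,\,0,\,0),&\varphi=s,\\
V_+:& y=(s,\,\tau s^k,\,0),&\varphi=1,\\
V_-:& y=(s,\,-(1-\tau)s^k,\,z),\quad&\varphi=1.
\end{array}\]
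Then $\lambda(U)=1$ and $\lambda(V)=\frac12$. Substituting a suitable integer power of a new coordinate for $s$ makes both the model and the prior real analytic. The idea is that $U$ lies between two competitors, so that any edit that suppresses one of them helps the other.

\begin{prop}\label{all_exponents}
In this model $k_n(\alpha)=n^{1-\tau/2+o_p(1)}$ for every $\alpha\in(0,1)$.
\end{prop}

\begin{proof}
For the lower bound let $r=n^{-\gamma}$ with $\tau/2<\gamma<1/2$. With high probability, every edit of size at most $nr$ leaves $|S_1|\le2nr$ and $n/2\le n'\le2n$. Let $\omega$ be the measure $e^{S_1s-n'\psi(s)}\dd s$ on $[0,1]$, and let $\Omega$ be its total mass. Restricting to $s\le1/n$ gives $\Omega\ge c/n$. For $s\ge24r$ the exponent is at most $-ns^2/12\le-48n^{1-2\gamma}$. So $\omega(s\ge24r)=o(r\Omega)$, and $Z_U\le Cr\Omega$.

Whatever the value of $S_3$, symmetry in $z$ gives $\int_{-1}^1e^{S_3z-n'\psi(z)}\dd z\ge cn^{-1/2}$. In H\"older's inequality with weights $1-\tau$ and $\tau$ the terms involving $S_2$ cancel, and we obtain
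\[Z_V\ge Z_{V_+}^{1-\tau}Z_{V_-}^{\tau}\ge cn^{-\tau/2}\int_0^1e^{-ns^{2k}}\dd\omega(s).\]
Since $2k\gamma>k\tau>1$, we have $ns^{2k}\to0$ uniformly for $s\le24r$, so the last integral is $(1-o(1))\Omega$. The odds of $U$ are therefore at most $Crn^{\tau/2}\to0$. Thus $k_n(\alpha)>n^{1-\gamma}$ with high probability.

For the upper bound let $r=n^{-\gamma}$ with $0<\gamma<\tau/2$, and put
\[S=\Big(n\tanh r,\ -\frac{\log n}{2r^k},\ 0\Big).\]
Since $(k+1)\gamma<1$ we have $S_2=o(nr)$. The real count vector $x\mapsto(n+S\cdot x)/8$ has total $n$ and sum $S$. Up to rounding, which changes the odds by a bounded factor, it is reached by an edit of size $O_p(nr)$.

The function $S_1s-n\psi(s)$ has its maximum $h$ at $s=r$, and lies between $h-\frac12n(s-r)^2$ and $h-\frac16n(s-r)^2$. We claim that for large $n$,
\[|S_2(s^k-r^k)|\le\tfrac1{12}n(s-r)^2+1\qquad(0\le s\le1).\]
For $s\le2r$ the left side is at most $C|s-r|\log n/r$, and the claim follows from $(\log n)^2=o(nr^2)$. For $s\ge2r$ it is at most $k|S_2|(s-r)=o(n)(s-r)^2$.

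Put $\Omega'=e^hn^{-1/2}$. Using the claim, the identity $e^{S_2r^k}=n^{-1/2}$ and the bound $e^{-n\psi(y_2)}\le1$, we find
\[Z_U\ge cr\,\Omega',\qquad Z_{V_+}\le Cn^{-\tau/2}\,\Omega',\qquad Z_{V_-}\le Cn^{-1/2}n^{(1-\tau)/2}\,\Omega'=Cn^{-\tau/2}\,\Omega'.\]
The odds of $U$ are at least $cn^{\tau/2-\gamma}\to\infty$, so $k_n(\alpha)=O_p(n^{1-\gamma})$. Letting $\gamma\to\tau/2$ in both bounds completes the proof.
\end{proof}

\end{document}
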